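\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Dh}{\widehat{D}}
\title{Graphon based Clustering of Networks: A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks on different vertex sets can be compared by sorting their nodes by degree and averaging their adjacency matrices over blocks. Sabanayagam, Vankadara and Ghoshdastidar showed that the resulting distance gives consistent spectral and semi-definite clustering of graphs sampled from Lipschitz graphons. We give a short, self-contained proof of their theorems, whose only external tools are the inequalities of Hoeffding and Weyl. The main observation is that the discretisation error is the same for all graphs in a cluster, and that the remaining error is too small to move even one graph. Misclustered graphs therefore never have to be counted. The argument also removes the number of graphs from the separation conditions, and it covers the associated two-sample test.
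\end{abstract}

\section{Introduction}

In many learning problems each observation is an entire network, and the observations are few, large and of unequal size. \citet{mukherjee} studied the clustering of such data under a mixture of graphons. For graphs without vertex correspondence, \citet{svg}, henceforth SVG, introduced a distance built on the degree-sorted histogram of \citet{chan}. Their main result is the consistency of two algorithms that use this distance, one spectral (DSC, their Theorem~1) and one based on semi-definite programming (SSDP, their Theorem~2).

The proof in SVG passes through seven lemmas and imports four further ingredients. These are the mean squared error bounds of \citet[Lemmas 3 and 4]{chan}, a Davis--Kahan theorem with an aligning rotation, a bound on the number of errors of k-means \citep{rohe,mukherjee}, and the exact recovery criterion of \citet[Proposition 1]{perrot}. Degree sorting has also been analysed under weaker assumptions \citep{borgs} and for several graphs from a single graphon \citep{sogan}, but these works concern estimation. We know of no other proof of the clustering theorems.

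Most of this machinery can be avoided by changing the reference matrix. SVG treat the observed distances as a perturbation of the distances between the graphons. We treat them as a perturbation of the distances between the \emph{discretised} graphons. Both reference matrices are constant on pairs of clusters, but the second perturbation is much smaller, and crude bounds then give exact recovery. SVG use this cancellation of the discretisation error under the null hypothesis of their test, but not for clustering.

\textbf{Contribution and organisation.}
We prove the proposition, the corollary and the three theorems of SVG, for the same algorithms and under the same or weaker hypotheses. Below, $m$ is the number of graphs and $n_0$ is the size of the histograms.

\textbf{1)} Section~\ref{sec:distance} bounds the error of the graph distance directly from Hoeffding's inequality. No second histogram, sorted by the latent variables, is needed.

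\textbf{2)} Section~\ref{sec:dsc} obtains the error bound for DSC from a dichotomy: either the bound exceeds $m$, or DSC makes no error.

\textbf{3)} Section~\ref{sec:ssdp} shows that SSDP is exact by comparing objective values. A separation of order $1/n_0$ suffices, where SVG require order $m/n_0$.

\textbf{4)} Section~\ref{sec:test} deduces the consistency of the two-sample test.

Complete proofs are in the Appendix. Several individual steps adapt known ideas, which we credit after the corresponding statements.

\section{Graph Distance and Discretised Graphons}
\label{sec:distance}

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. A graph on $N$ nodes is sampled from $w$ by drawing independent uniform variables $U_1,\ldots,U_N\in[0,1]$ and then joining each pair $u<v$ independently with probability $w(U_u,U_v)$. We identify the graph with its adjacency matrix $G$, whose diagonal is zero. Throughout, $L,\lambda>0$ are fixed and all graphons satisfy the following conditions.

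\begin{assum}[Lipschitz graphon]\label{a:lip}
The function $w$ is $L$-Lipschitz for the Euclidean distance on $[0,1]^2$.
\end{assum}

\begin{assum}[Increasing degree]\label{a:deg}
The function $g(x)=\int_0^1w(x,y)\,\mathrm{d}y$ satisfies $g(x')-g(x)\ge\lambda(x'-x)$ whenever $x\le x'$.
\end{assum}

\textbf{Remark on the assumptions.}
Assumption~\ref{a:lip} is the first assumption of SVG. Assumption~\ref{a:deg} combines the lower bound in their second assumption with the monotone representation in their third. The other parts of their assumptions are not used.

\textbf{Histogram and distance.}
Let $n_0\le N$ and $h=\lfloor N/n_0\rfloor$. For an $N\times N$ matrix $M$ and a permutation $\pi$, define the $n_0\times n_0$ matrix of block averages
\[
H_\pi(M)_{ab}=\frac1{h^2}\sum_{r=(a-1)h+1}^{ah}\ \sum_{s=(b-1)h+1}^{bh}M_{\pi(r)\pi(s)}.
\]
The histogram of $G$ is $A=H_\pi(G)$, where $\pi$ lists the nodes by non-decreasing degree, with ties broken arbitrarily. Graphs $G_1,G_2$ with histograms $A_1,A_2$ are at distance $d(G_1,G_2)=\|A_1-A_2\|_F/n_0$.

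\textbf{Three distance matrices.}
Consider graphs $G_1,\ldots,G_m$ with at least $n$ nodes each, where $G_i$ is sampled from $w_{z_i}$ and $z_i\in\{1,\ldots,K\}$. Divide $[0,1]^2$ into $n_0^2$ equal square cells, and let $\overline w$ be the step function obtained by averaging $w$ on each cell. Set
\[
\Dh_{ij}=d(G_i,G_j),\qquad
D_{ij}=\|w_{z_i}-w_{z_j}\|_{L_2},\qquad
B_{ij}=\|\overline w_{z_i}-\overline w_{z_j}\|_{L_2}.
\]
A cell has diameter $\sqrt2/n_0$, so $|w-\overline w|\le\sqrt2L/n_0$ everywhere. The triangle inequality gives
\begin{equation}\label{eq:bias}
|B_{ij}-D_{ij}|\le 2\sqrt2L/n_0 .
\end{equation}
We work in the asymptotic regime of SVG,
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \frac{m^2n_0^2\log n}{n}\to0 .
\end{equation}

\begin{proposition}[Concentration of the graph distance]\label{prop}
Suppose that Assumptions~\ref{a:lip}--\ref{a:deg} and \eqref{eq:regime} hold. For large $n$, with probability at least $1-11m/n$,
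\begin{equation}\label{eq:entry}
\max_{i,j}|\Dh_{ij}-B_{ij}|\le C\sqrt{\frac{\log n}{n}},
\end{equation}
where $C$ depends only on $L$ and $\lambda$. On this event,
\begin{equation}\label{eq:key}
\max_{i,j}|\Dh_{ij}-D_{ij}|\le\frac{3L}{n_0}
\qquad\text{and}\qquad
\|\Dh-B\|_F=o\Big(\frac1{n_0}\Big).
\end{equation}
\end{proposition}

\textit{Proof sketch.}
The node of degree rank $r$ has latent variable close to $r/N$. The edge noise averages out simultaneously for all $N!$ orderings, so it does not matter that the degree ordering depends on the edges. See Appendix~\ref{app:prop}.\hfill$\Box$

For $m=2$, the first part of \eqref{eq:key} is Proposition~1 of SVG. The second part replaces their estimate $\|\Dh-D\|_F=\mathcal O(m/n_0)$. The rate in \eqref{eq:entry} and the passage from degrees to latent variables go back to \citet{chan}; see also \citet[Proposition 3.1]{sogan}. A union bound over all assignments of nodes to blocks is standard in least squares graphon estimation \citep{gao,klopp}.

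\textbf{Notation.}
The graphons and the integers $m,K,n_0$ may vary with $n$. An event holds with high probability (w.h.p.) if its probability tends to $1$. The event in Proposition~\ref{prop} does so, since \eqref{eq:regime} implies $m/n\to0$. We write $\langle M,M'\rangle=\sum_{i,j}M_{ij}M'_{ij}$.

\section{Graph Clustering}
\label{sec:clustering}

The labels $z_i$ divide the graphs into $K\ge2$ non-empty clusters, and $K$ is known. Errors are counted after the best matching of estimated clusters to true ones. As in the bound of \citet{rohe} on which SVG rely, k-means returns a partition into $K$ groups with the least within-group sum of squares.

The \emph{normalised clustering matrix} of a partition has $(i,j)$ entry $1/|\mathcal C|$ when $i$ and $j$ lie in a common group $\mathcal C$, and $0$ otherwise. It is the orthogonal projection onto the vectors that are constant on each group. We write $P$ for this matrix for the true partition, and $Q=I-P$. Since $B_{ij}$ depends only on $(z_i,z_j)$, we have $QB=0$.

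\subsection{Spectral Clustering of the Distance Matrix (DSC)}
\label{sec:dsc}

DSC forms the matrix $V\in\mathbb R^{m\times K}$ of orthonormal eigenvectors of $\Dh$ for the $K$ eigenvalues of largest magnitude, and runs k-means on its rows. Let $\gamma$ be the $K$-th largest magnitude of an eigenvalue of $D$.\footnote{SVG write ``smallest'' in both places, while calling the eigenvectors leading. We use the intended reading. The algorithm that they adopt from \citet{mukherjee} takes the largest magnitudes, and their proof of Corollary~1 computes $\gamma$ as defined here. As $D$ has rank at most $K$, its $K$-th smallest magnitude is zero once $m\ge2K$.}

\begin{theorem}[Consistency of DSC]\label{thm:dsc}
Under Assumptions~\ref{a:lip}--\ref{a:deg} and \eqref{eq:regime}, w.h.p.\ the number of graphs misclustered by DSC is at most
\[
\frac{16L^2m^3}{\gamma^2n_0^2},
\]
and it is zero if $\gamma\ge4Lm/n_0$.
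\end{theorem}

\textit{Proof sketch.}
If $\gamma<4Lm/n_0$, the bound exceeds $m$. Otherwise $QB=0$ and \eqref{eq:key} give $\|QV\|_F=o(1/m)$. The matrices of distinct partitions are at least $1/m$ apart, which forces k-means to return $P$. See Appendix~\ref{app:dsc}.\hfill$\Box$

This contains Theorem~1 of SVG, with an explicit constant. The bound on $QV$ is the one-line, low-rank case of the argument of \citet{davis}. We express the k-means cost as a distance between projections, following \citet{bach}. That two partitions of nearly minimal cost must be close is an idea found in \citet{meila}.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:dsc}, let $K=2$ with $m/2$ graphs in each cluster. If $\|w_1-w_2\|_{L_2}\ge8L/n_0$, then w.h.p.\ DSC makes no error.
\end{corollary}

Corollary~1 of SVG reaches this conclusion for bounded $m$, with a separation of $m/n_0$ times a large constant.

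\subsection{Semi-Definite Programming on the Similarity Matrix (SSDP)}
\label{sec:ssdp}

As in the analysis of SVG, fix $\sigma>0$ and put $\widehat S_{ij}=\exp(-\Dh_{ij}/\sigma^2)$. SSDP solves the relaxation of \citet{peng},
\begin{equation}\label{eq:sdp}
\max_X\ \langle\widehat S,X\rangle
\qquad\text{s.t.}\quad X\ge0,\quad X\succeq0,\quad X\mathbf 1=\mathbf 1,\quad \tr(X)=K,
\end{equation}
where $X$ is symmetric and $X\ge0$ is meant entrywise. It then applies spectral clustering to the solution.

\begin{theorem}[Consistency of SSDP]\label{thm:ssdp}
Suppose that Assumptions~\ref{a:lip}--\ref{a:deg} and \eqref{eq:regime} hold, and that $\min_{l\ne l'}\|w_l-w_{l'}\|_{L_2}\ge4L/n_0$. Then w.h.p.\ $P$ is the unique solution of \eqref{eq:sdp}, and SSDP makes no error.
\end{theorem}

\textit{Proof sketch.}
A feasible $X$ that puts total mass $t$ between clusters is within $5t$ of $P$. Relative to $P$, it loses at least a constant times $t/n_0$ through the separation and gains only $t\cdot o(1/n_0)$ from the noise. See Appendix~\ref{app:ssdp}.\hfill$\Box$

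Theorem~2 of SVG assumes a separation of $\Omega(m/n_0)$, where their proof needs the implied constant to exceed $16\sqrt2L$. Theorem~\ref{thm:ssdp} contains that result and saves a factor of $m$. Controlling a feasible matrix through its mass between clusters and the trace of $QXQ$ is a technique from \citet{bunea}, \citet{royer} and \citet{giraud}. Because of \eqref{eq:key}, a crude form of it is enough here.

\section{Graph Two-Sample Testing}
\label{sec:test}

Given $G_1$ sampled from $w_1$ and $G_2$ from $w_2$, SVG test $H_0:w_1=w_2$ against $H_a:\|w_1-w_2\|_{L_2}\ge\phi$ by rejecting $H_0$ when $d(G_1,G_2)\ge\xi$. Their Theorem~3 also follows from Proposition~\ref{prop}.

\begin{theorem}\label{thm:test}
Suppose that Assumptions~\ref{a:lip}--\ref{a:deg} hold, and that \eqref{eq:regime} holds with $m=2$. If $\phi\ge4L/n_0$ and $\xi=L/n_0$, then for large $n$ the Type-I and Type-II errors are both at most $22/n$.
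\end{theorem}

\section{Conclusion}

In the regime \eqref{eq:regime}, the whole matrix of graph distances lies within $o(1/n_0)$ of a matrix that is constant on pairs of clusters. Once this is known, the guarantees for DSC and SSDP each take a few lines of linear algebra. The simplification depends on that regime. With many more graphs, partial recovery may be the appropriate goal, and the finer tools avoided here would be relevant again. Like the analysis of SVG, ours does not cover the data-dependent bandwidths used in their experiments.

\appendix
\section{Proofs of the results}

We use two standard inequalities.

\emph{Hoeffding's inequality} \citep{hoeffding}. If $Y$ is a sum of at most $q$ independent $[0,1]$-valued variables, then $\mathbb P(|Y-\mathbb EY|\ge s)\le2e^{-2s^2/q}$ for $s>0$.

\emph{Weyl's inequality} \citep{horn}. The $j$-th largest singular values of two matrices $M,M'$ of the same size differ by at most $\|M-M'\|_F$.

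\subsection{Proposition~\ref{prop}}
\label{app:prop}

By \eqref{eq:regime}, we may assume $n\ge3$ and $n_0^2\le n$. Consider one graph $G$ with $N\ge n$ nodes, sampled from $w$, and put $\delta=\sqrt{\log N/N}$. Then
\[
\delta\le\sqrt{\log n/n},\qquad n_0h\ge N/2,\qquad n_0/N\le\delta,\qquad 1/h\le2\delta.
\]
Let $\Theta=\mathbb E[G\mid U_1,\ldots,U_N]$, so that $\Theta_{uv}=w(U_u,U_v)$ for $u\ne v$ and $\Theta_{uu}=0$. The histogram splits as $A=H_\pi(\Theta)+H_\pi(G-\Theta)$. Lemma~\ref{lem:sort} serves to control the first term, and Lemma~\ref{lem:noise} the second.

\begin{lemma}[Sorting]\label{lem:sort}
With probability at least $1-10/N$, every degree ordering $\pi$ satisfies $|U_{\pi(r)}-r/N|\le(1+2/\lambda)\delta$ for all $r$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:sort}.}
Write $\widehat g_v=\deg(v)/(N-1)$, and let $U_{(r)}$ be the $r$-th smallest latent variable. Given $U_v$, the degree of $v$ is binomial with parameters $N-1$ and $g(U_v)$. Hence $|\widehat g_v-g(U_v)|>\delta$ has probability at most $2e^{-2(N-1)\delta^2}\le6/N^2$. If $|U_{(r)}-r/N|>\delta$, then the empirical distribution function of the latent variables is at least $\delta$ from its mean at one of the two points $r/N\pm\delta$. This has probability at most $4/N^2$. So, with probability at least $1-10/N$,
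\[
|\widehat g_v-g(U_v)|\le\delta\quad\text{and}\quad|U_{(r)}-r/N|\le\delta\qquad\text{for all }v,r.
\]
When two lists differ termwise by at most $\delta$, so do their $r$-th smallest terms. As $g$ is increasing, this gives $|\widehat g_{\pi(r)}-g(U_{(r)})|\le\delta$. Therefore $\lambda|U_{\pi(r)}-U_{(r)}|\le|g(U_{\pi(r)})-g(U_{(r)})|\le2\delta$, and the claim follows.\hfill$\square$

\begin{lemma}[Edge noise]\label{lem:noise}
With probability at least $1-1/N$, every permutation $\pi$ satisfies $\|H_\pi(G-\Theta)\|_F/n_0\le7\delta$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:noise}.}
Condition on the latent variables, fix $\pi$, and put $Z=H_\pi(G-\Theta)$. The entries $Z_{ab}$ with $a\le b$ involve disjoint sets of edges, so they are independent. For $a<b$, the variable $h^2Z_{ab}$ is a centred sum of $h^2$ edge indicators, while $h^2Z_{aa}/2$ is a centred sum of at most $h^2/2$. In both cases Hoeffding's inequality gives $\mathbb P(h^2Z_{ab}^2\ge s)\le2e^{-s}$, and so
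\[
\mathbb E\,e^{h^2Z_{ab}^2/2}\le1+\int_0^\infty\tfrac12e^{s/2}\cdot2e^{-s}\,\mathrm ds=3 .
\]
Since $\|Z\|_F^2\le2\sum_{a\le b}Z_{ab}^2$, independence yields $\mathbb E\,e^{h^2\|Z\|_F^2/4}\le3^{n_0^2}\le N^N$. By Markov's inequality, $h^2\|Z\|_F^2>12N\log N$ has probability at most $N^{-2N}$. There are at most $N^N$ permutations. Outside an event of probability $N^{-N}$, all of them therefore satisfy
\[
\frac{\|Z\|_F^2}{n_0^2}\le\frac{12N\log N}{(n_0h)^2}\le48\delta^2. \tag*{$\square$}
\]

\textbf{Proof of Proposition~\ref{prop}.}
Assume the conclusions of both lemmas, and let $\pi$ be the degree ordering. Divide $[0,1]$ into $n_0h$ equal consecutive intervals $I_r$. Since $0\le N-n_0h<n_0$, each $x\in I_r$ satisfies $|x-r/N|\le n_0/N\le\delta$. Lemma~\ref{lem:sort} and Assumption~\ref{a:lip} now give, with $c=2\sqrt2L(1+1/\lambda)$,
\[
|\Theta_{\pi(r)\pi(s)}-w(x,y)|\le c\,\delta\qquad\text{for }r\ne s\text{ and }(x,y)\in I_r\times I_s .
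\]
On the squares with $r=s$ the difference is at most $1$, and these fill at most a fraction $1/h\le2\delta$ of any cell. Let $W$ be the $n_0\times n_0$ matrix of cell averages of $w$. Averaging over each cell shows that all entries of $H_\pi(\Theta)-W$ have magnitude at most $(c+2)\delta$. Together with Lemma~\ref{lem:noise},
\[
\|A-W\|_F/n_0\le(c+9)\sqrt{\log n/n}.
\]
This holds for all $m$ graphs with probability at least $1-11m/n$. As $B_{ij}=\|W_{z_i}-W_{z_j}\|_F/n_0$, the triangle inequality gives \eqref{eq:entry} with $C=2(c+9)$. Finally, \eqref{eq:regime} says that $m\sqrt{\log n/n}=o(1/n_0)$, so \eqref{eq:key} follows from \eqref{eq:bias} and \eqref{eq:entry}.\hfill$\square$

The remaining arguments are deterministic. In each, $n$ is large and we work on the event of Proposition~\ref{prop}.

\subsection{Spectral Clustering of the Distance Matrix (DSC)}
\label{app:dsc}

\begin{lemma}[Exactness of k-means]\label{lem:kmeans}
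If $V\in\mathbb R^{m\times K}$ has orthonormal columns and $\|QV\|_F\le1/(3m)$, then k-means on the rows of $V$ returns the true partition.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:kmeans}.}
Let $P'$ be the matrix of a partition into $K$ groups. Both $P'$ and $VV^\top$ are orthogonal projections of rank $K$, so the k-means cost of the partition is
\[
\|V-P'V\|_F^2=K-\tr(P'VV^\top)=\tfrac12\|P'-VV^\top\|_F^2 .
\]
A minimiser $\widehat P$ is thus at least as close to $VV^\top$ as $P$ is, and
\[
\|\widehat P-P\|_F\le2\|P-VV^\top\|_F=2\sqrt2\,\|QV\|_F<1/m.
\]
If the two partitions differed, some pair $i,j$ would be together in one and apart in the other. That would give $|\widehat P_{ij}-P_{ij}|\ge1/m$.\hfill$\square$

\textbf{Proof of Theorem~\ref{thm:dsc}.}
If $\gamma<4Lm/n_0$, the stated bound exceeds $m$ and holds trivially. Suppose that $\gamma\ge4Lm/n_0$, and write $\Dh V=V\Lambda$ with $\Lambda$ diagonal. By \eqref{eq:key}, $\|\Dh-D\|_F\le3Lm/n_0$. Weyl's inequality then shows that each diagonal entry of $\Lambda$ has magnitude at least $Lm/n_0$. Since $QB=0$,
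\[
\|QV\|_F=\|Q(\Dh-B)V\Lambda^{-1}\|_F\le\frac{n_0}{Lm}\|\Dh-B\|_F=o\Big(\frac1m\Big).
\]
By Lemma~\ref{lem:kmeans}, DSC makes no error.\hfill$\square$

\textbf{Proof of Corollary~\ref{cor}.}
Here the non-zero eigenvalues of $D$ are $\pm\frac m2\|w_1-w_2\|_{L_2}$, so $\gamma\ge4Lm/n_0$.\hfill$\square$

\subsection{Semi-Definite Programming on the Similarity Matrix (SSDP)}
\label{app:ssdp}

\begin{lemma}[Mass between clusters]\label{lem:mass}
If $X$ is feasible for \eqref{eq:sdp} and $t=\sum_{i,j:\,z_i\ne z_j}X_{ij}$, then $\|X-P\|_F\le5t$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:mass}.}
Let $t_i$ be the contribution of row $i$ to $t$, and let $m_i$ be the size of the cluster containing $i$. Multiplying by $P$ on the right averages each row within clusters. So row $i$ of $R=XP-P$ equals $-t_i/m_i$ on the cluster of $i$, and elsewhere has non-negative entries that sum to $t_i$. Hence $\|R\|_F\le\sum_{i,j}|R_{ij}|=2t$. Since $QXQ\succeq0$ and $\tr(X)=\tr(P)$,
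\[
\|QXQ\|_F\le\tr(QXQ)=\tr(X-XP)=-\tr(R)=\sum_i\frac{t_i}{m_i}\le t .
\]
The identity $X-P=R+R^\top Q+QXQ$ now gives $\|X-P\|_F\le2t+2t+t$.\hfill$\square$

\textbf{Proof of Theorem~\ref{thm:ssdp}.}
Let $f(x)=1-e^{-x/\sigma^2}$, applied to matrices entrywise. On $[0,\infty)$ this function is increasing, concave and $\sigma^{-2}$-Lipschitz, with $f(0)=0$. The entries of any feasible $X$ sum to $m$, so \eqref{eq:sdp} amounts to minimising $\langle f(\Dh),X\rangle$.

Within clusters, $f(B_{ij})=0$. Between clusters, \eqref{eq:bias} gives $B_{ij}\ge L/n_0$, and so $f(B_{ij})\ge f(L)/n_0$ by concavity. For feasible $X$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:mass} and \eqref{eq:key} give
\[
\langle f(\Dh),X-P\rangle
\ \ge\ \langle f(B),X-P\rangle-\frac{\|\Dh-B\|_F\,\|X-P\|_F}{\sigma^2}
\ \ge\ \frac{t}{n_0}\big(f(L)-o(1)\big),
\]
where the $o(1)$ term does not depend on $X$. The right side is positive unless $t=0$, in which case $X=P$ by Lemma~\ref{lem:mass}. As $P$ is feasible, it is the unique solution.

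It remains to apply spectral clustering to $P$. Since $P\mathbf 1=\mathbf 1$, its Laplacian is $Q$, with or without normalisation. The $K$ selected eigenvectors therefore satisfy $QV=0$, and Lemma~\ref{lem:kmeans} shows that the true partition is returned.\hfill$\square$

\subsection{Graph Two-Sample Testing}

\textbf{Proof of Theorem~\ref{thm:test}.}
For $m=2$, the event of Proposition~\ref{prop} fails with probability at most $22/n$. On that event, under $H_0$ we have $B_{12}=0$, so $d(G_1,G_2)=o(1/n_0)$ is below $\xi$. Under $H_a$ we have $d(G_1,G_2)\ge\phi-3L/n_0\ge\xi$.\hfill$\square$

\end{document}
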